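# Pattern-by-pattern depth bounds for graph neural networks that exactly simulate interior-point iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian and Morris (2025) showed that a constant-width message-passing graph neural network (MPNN) can reproduce an interior-point iteration for a quadratic program with $m$ constraints and $n$ variables in $O(m+n)$ steps. We bound how far this count can be reduced, separately for each sparsity pattern. Let $\delta^*$ be the largest degeneracy of the instance graph after deleting a set of basic variables. We prove that an MPNN of width $d$ with piecewise smooth layers needs $\Omega(\delta^*/d)$ steps to be exact on any nonempty open set of instances and iterates. This holds even with node identifiers, an unlimited global node, and $d$ exact null-space projections after every step. For patterns with slack variables, among others, the bound is tight up to a constant factor: it is attained by copying the instance into a wide global node. On dense instances with $n\ge 2m$, the count $O(m+n)$ is therefore optimal at constant width. The same lower bound holds for reaching an interior optimum exactly when the pattern contains the diagonal of the quadratic term. Approximate outputs are not covered.

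## 1 Introduction

*Message-passing graph neural networks* (MPNNs) are increasingly used in place of optimization solvers. One justification is that they can execute the solvers' algorithms. Qian et al. (2024) simulate an iteration of an *interior-point method* (IPM) for linear programs in $O(m)$ message-passing steps. Qian and Morris (2025, Theorem 1) treat *linearly constrained quadratic programs* (LCQPs) in $O(m+n)$ steps. They also propose a second architecture, which preserves feasibility by projecting its predictions onto the null space of the constraint matrix.

Both simulations run conjugate gradients to termination, and their step counts ignore sparsity. An MPNN has other means available. Its nodes can apply nonlinear functions to their coefficients, its global node reaches the whole graph at once, and each projection solves a linear system for it. It is thus natural to ask how many steps a given sparsity pattern requires.

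**Present work.** We answer this question in terms of the *degeneracy*, the largest minimum degree of a subgraph. All results concern exact outputs and piecewise smooth layers.

1. For every pattern, an IPM iteration takes $\Omega(\delta^*/d)$ steps at width $d$, on every nonempty open set of inputs and even with projection layers (Theorem 1).
2. If the pattern contains the diagonal of the quadratic term, the same bound holds for moving from a feasible point to an interior optimum (Theorem 2).
3. With a wide global node, these bounds are tight whenever every constraint has a slack variable, or every $j$ constraints involve at least $2j$ variables (Corollary 4).

### 1.1 Related work

**MPNNs.** Chen et al. (2024) prove approximation theorems for MPNNs on quadratic programs. Loukas (2020) derives depth–width lower bounds from distributed computing. These concern specially constructed graphs, and he lists bounds beyond the worst case as an open problem. Ravi (2026) bounds the depth needed on a given power grid by a locality argument. Our bounds hold on every pattern, in a model where each node sees all embeddings, so neither distances nor small cuts play a role.

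**Complexity of linear systems.** The closest earlier work concerns two parties exchanging real numbers. Abelson (1980) bounds their communication by the rank of the mixed Hessian of the function they compute. For an entry of $(X+Y)^{-1}$ with dense $n\times n$ matrices this gives $\Omega(n)$. Luo and Tsitsiklis (1993) obtain $\Omega(n^2)$ for a restricted class of protocols.

Quadratic bounds on the number of bits are known for worst-case dense systems (Li et al., 2014; Vempala et al., 2020). Braverman et al. (2020) and Dereziński et al. (2026) treat approximate solving, for algorithms limited to matrix–vector products. These results do not address a prescribed sparse pattern. Nor do they allow a projection layer, which is itself a solve with the unknown matrix.

### 1.2 Background

**Convex optimization problems.** An LCQP asks to minimize $\frac12x^\top Qx+c^\top x$ subject to $Ax=b$ and $x\ge0$. Here $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$ has rank $m$. Put $N=m+n$.

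An *iterate* is a triple $(x,\lambda,s)$ with $x,s>0$. Let $D=\operatorname{diag}(s/x)$, with division taken entrywise. The IPM iteration of Qian and Morris (2025) amounts to solving

$$
K\begin{bmatrix}x^+\\ \lambda^+\end{bmatrix}=\begin{bmatrix}\sigma\mu/x+s-c\\-b\end{bmatrix},
\qquad K=\begin{bmatrix}H&-A^\top\\-A&0\end{bmatrix},\qquad H=Q+D. \tag{1}
$$

The next primal iterate is $x+0.99\alpha(x^+-x)$, where $\alpha\in(0,1]$ comes from a ratio test. The barrier parameter $\sigma\mu$ may be a constant or any function of the iterate.

Let $\widetilde K$ be $K$ with $H$ replaced by the identity. The projection of $y$ onto $\ker A$ is the first block of $\widetilde K^{-1}(y,0)$.

**Piecewise smooth functions.** We call $f$ *piecewise smooth* if, for every smooth map $\gamma$ from a nonempty manifold into its domain, $f\circ\gamma$ is smooth on some nonempty open set. This class is closed under composition and concatenation. It contains smooth functions, ReLU, minima, comparisons, rounding, square roots, and division with any convention at zero. It therefore covers the usual layers and the two simulations above, though not all continuous functions. Some restriction is necessary, since an arbitrary function can encode a row of $A$ in one real number.

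**MPNNs.** There is one node for each variable and each constraint. The *local data* of a variable $v$ are its columns of $Q$ and $A$, together with $c_v$, $x_v$ and $s_v$. The local data of a constraint $i$ are its row of $A$, together with $b_i$ and $\lambda_i$.

An MPNN of *width* $d$ runs for $T$ steps. In step $t$, each node $v$ computes

$$
h_v^{(t)}=f_{v,t}(\text{local data of }v;\ \text{history})\in\mathbb R^d .
$$

The *history* consists of all earlier embeddings of all nodes and all earlier projection results. After each step, up to $d$ vectors determined by the history may be projected onto $\ker A$. The output is any function of the final history. We require only that $f_{v,t}$ be piecewise smooth in the local data for each fixed history.

This model includes node identifiers, global attention, and a global node of any width, since that node's state is a function of the history. It does not include persistent edge embeddings.

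## 2 Limits of MPNNs for solving convex optimization problems

We first define the graph parameters, then state the lower bounds, and finally show when they are tight. The proofs are in Appendix A.

**Encoding sparsity patterns as graphs.** A *pattern* specifies which entries of $A$ and $Q$ may be nonzero. If it allows $Q_{uv}$, it also allows $Q_{vu}$, $Q_{uu}$ and $Q_{vv}$. Its graph $G$ has the variables and constraints as nodes, and the allowed off-diagonal positions of $K$ as edges.

A *basis* is a set $B$ of $m$ variables that can be matched to the constraints in $G$. One exists because $A$ has rank $m$. Writing $\operatorname{dgn}$ for degeneracy, let

$$
\delta=\operatorname{dgn}(G),\qquad \delta^*=\max_{B\text{ a basis}}\operatorname{dgn}(G-B).
$$

Open sets of inputs are taken in the Euclidean space of the allowed matrix entries and the input vectors.

**MPNNs simulating IPMs.** Our main result applies even to a network designed for one pattern and an arbitrarily small range of coefficients.

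**Theorem 1.** *Fix a pattern and a nonempty open set $\mathcal U$ of inputs $(Q,A,b,c,x,\lambda,s)$, each an LCQP with an iterate. If an MPNN as in Section 1.2, with width $d$ and $T$ steps, outputs the exact next primal iterate for every input in $\mathcal U$, then*

$$
dT\ \ge\ \frac{\delta^*}{16000}-2 .
$$

We have not optimized the constant. Special iterates can be easier. For example, if $Q=0$, $x=s$ and $Ax=b$, a single projection gives $x^+-x$.

The proof gives two parties disjoint parts of the graph. Without projections, we show that their communication is at least the rank of the mixed Hessian of $\log|\det K|$. This is Abelson's bound for a function that the network is never asked to compute. A graph-theoretic argument then finds two parts for which this rank is $\Omega(\delta^*)$ per node. Projections are handled by comparing the spectra of two matrices, one built from $K$ and the other from $\widetilde K$.

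**MPNNs ensuring feasibility.** The second architecture of Qian and Morris (2025) starts from a feasible point $x^0$ and predicts the displacement to the optimum. For this task, $x^0_v$ replaces the iterate in the local data.

**Theorem 2.** *Fix a pattern that allows the whole diagonal of $Q$. Let $\mathcal U$ be a nonempty open set of inputs $(Q,A,c,x^0)$, with $b=Ax^0$, on which $Q$ is positive definite, $A$ has rank $m$, $x^0>0$, and the optimum satisfies $x^*>0$. If an MPNN as in Section 1.2 outputs $x^*-x^0$ exactly throughout $\mathcal U$, then $dT\ge\delta^*/16000-2$.*

Such sets exist near $c=-Qx^0$. The projection, barrier correction and step-length rule of that architecture all fit our model. Theorem 2 thus bounds the product of its width, number of layers and number of iterations, if it is to reach the optimum exactly.

### 2.1 Complexity analysis

The matching upper bound is elementary. Collecting a graph of low degeneracy at a referee is a familiar idea in distributed computing (Becker et al., 2011).

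**Proposition 3.** *For every pattern and every $d\ge1$, both tasks can be solved in $\lceil(\delta+4)/d\rceil+2$ steps without projections. It suffices for the nodes to use their identifiers and local data and to communicate with a global node of width $O(N+|E(G)|)$.*

This network leaves all the arithmetic to the global node. For large classes of patterns, no network in our model is faster by more than a constant factor.

**Corollary 4.** *Suppose that*

*(a) every constraint has a slack variable, that is, a neighbor of degree one in $G$; or*

*(b) for every $j$, any $j$ constraints involve at least $2j$ variables.*

*Then, in the settings of Theorems 1 and 2, the least sufficient number $T\ge1$ of steps is $\Theta(1+\delta/d)$, with absolute constants.*

Case (a) includes all inequality-constrained problems put into standard form. Some condition is needed. If $m=n$, $A$ is diagonal and $Q$ is dense, then $\delta\ge n-1$, yet $x^+=A^{-1}b$ and a constant number of steps suffices.

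For dense $A$ with $n\ge2m$, we have $\delta=m$ when $Q=0$, and $\delta=\Theta(m+n)$ when $Q$ is dense. At constant width, neither the $O(m)$ count of Qian et al. (2024) nor the $O(m+n)$ count of Qian and Morris (2025) can therefore be improved. (Since $K$ is indefinite for $m\ge1$, conjugate gradients in the latter simulation should be run on $K^2$. This changes only constants.)

## 3 Conclusion

We gave a lower bound for exact IPM simulation by piecewise smooth MPNNs on every sparsity pattern, and showed that null-space projections do not remove it. For inequality-constrained problems and a wide global node, the degeneracy determines the optimal depth up to a constant factor. We leave open the corresponding bounds for approximate outputs, and the optimal depth on sparse patterns when the global node is narrow. In the latter case our lower bound holds but need not be attained.

## A Appendix: omitted proofs

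Throughout, $V_1$ and $V_2$ are disjoint sets of nodes, and $\nu=|V_1|+|V_2|$. For $g\in\{1,2\}$, let $E_g$ be a set of edges of $G$ inside $V_g$, and let $\mathcal E_g$ be the space of symmetric matrices supported on $E_g$. We regard $\mathbb R^{V_g}$ as a subspace of $\mathbb R^N$.

For a matrix $a$, let $\tilde a$ be $a$ with its variable–variable block set to zero. Adding $a$ to $K$ thus adds $\tilde a$ to $\widetilde K$. For $a_g\in\mathcal E_g$, put

$$
S=a_1K^{-1}a_2K^{-1},\qquad \widetilde S=\tilde a_1\widetilde K^{-1}\tilde a_2\widetilde K^{-1}.
$$

Call $(H,A)$ *$k$-special* if there are subspaces $L_g\subseteq\mathcal E_g$, with codimensions summing to at most $k$, such that

$$
\text{for all }a_1\in L_1,\ a_2\in L_2,\text{ every nonzero eigenvalue of }S\text{ is an eigenvalue of }\widetilde S. \tag{2}
$$

Eigenvalues are taken in $\mathbb C$. We show that a cheap protocol forces a special point, and that special points are rare for suitable $E_1$ and $E_2$.

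### A.1 Cheap protocols force special points

Party $g$ holds $\xi_g=(X_g,r_g)$ in a nonempty open set $U_g\subseteq\mathcal E_g\times\mathcal R_g$, where $\mathcal R_g$ is a subspace of $\mathbb R^{V_g}$. Let

$$
K=K_0+X_1+X_2,\qquad \widetilde K=\widetilde K_0+\widetilde X_1+\widetilde X_2,\qquad z=K^{-1}(r_0+r_1+r_2),
$$

with both matrices invertible on $U_1\times U_2$.

A *protocol* is a fixed finite sequence of moves of two kinds.

- A *message*, of cost $1$, announces a real-valued piecewise smooth function of one party's input.
- A *query*, of cost $\nu$, announces $\tilde z=\widetilde K^{-1}y$ for some $y\in\mathbb R^N$.

The function or the vector $y$ may depend arbitrarily on earlier announcements.

For $(a,\rho)\in\mathcal E_g\times\mathcal R_g$, define $\psi_g(a,\rho)=\rho-az$. For a given query, also define $\chi_g(a,\rho)=-\tilde a\tilde z$. These linear maps take values in $\mathbb R^{V_g}$ and depend smoothly on $(\xi_1,\xi_2)$. When party $g$ moves its input in direction $(a,\rho)$, with $y$ fixed, the derivatives are

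$$
\dot z=K^{-1}\psi_g(a,\rho),\qquad \dot{\tilde z}=\widetilde K^{-1}\chi_g(a,\rho). \tag{3}
$$

**Lemma 5.** *Suppose that $\psi_1$ is onto $\mathbb R^{V_1}$ at every point of $U_1\times U_2$. If the announcements of a protocol of cost at most $k$ determine $z$, then $(H,A)$ is $k$-special at some point of $U_1\times U_2$.*

*Proof.* **Fixing the announcements.** Let there be $\tau$ moves. We construct nonempty submanifolds $M_g^0\supseteq\dots\supseteq M_g^\tau$ such that the first $t$ announcements are constant on $M_1^t\times M_2^t$. Start with $M_g^0=U_g$.

Given $M_1^t$ and $M_2^t$ with $t<\tau$, the next function or query vector is determined. Replace both manifolds by nonempty open subsets so that the following hold.

- The maps $\psi_g$, restricted to the tangent spaces of $M_g^t$, have constant rank on $M_1^t\times M_2^t$.
- If the next move is a query, the same holds for $\chi_g$ and for the joint maps $(\psi_g,\chi_g)$.
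- If it is a message of party $g$, its function is smooth and of constant rank on $M_g^t$.

This is possible by piecewise smoothness, and because a rank is constant near any point where it is maximal. Now pick $\xi^\circ\in M_1^t\times M_2^t$.

For a message, restrict the speaker's manifold to the level set through its part of $\xi^\circ$, and leave the other manifold unchanged. The dimension drops by at most one.

For a query, let $\tilde z^\circ$ be the answer at $\xi^\circ$, and set

$$
M_g^{t+1}=\{\xi_g\in M_g^t:\ \widetilde X_g\tilde z^\circ=\widetilde X_g^\circ\tilde z^\circ\}.
$$

Then $\tilde z=\tilde z^\circ$ on the new product. Moreover, $M_g^{t+1}$ is a level set of $\tilde z$ with the other party's input held at its value in $\xi^\circ$. By (3) and the constant rank theorem, it is a submanifold whose tangent space is the kernel of the restricted map $\chi_g$. The two dimensions drop by at most $\nu$ in total.

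Fix $\xi^*\in M_1^\tau\times M_2^\tau$, and evaluate everything there from now on. Let $\mathcal T_g^t$ be the tangent space of $M_g^t$, and let $P_g^t=\psi_g(\mathcal T_g^t)$. Since $z$ is constant on the final product, (3) gives $P_g^\tau=0$. Thus

$$
\mathbb R^{V_1}=P_1^0\supseteq P_1^1\supseteq\dots\supseteq P_1^\tau=0 .
$$

Let $L_g$ be the projection of $\mathcal T_g^\tau$ to $\mathcal E_g$. The codimensions of $L_1$ and $L_2$ sum to at most $k$. Fix $(a_g,\rho_g)\in\mathcal T_g^\tau$ for $g=1,2$.

**Invariance.** We use the following fact. If $\Psi(\theta)$ is a smooth family of linear maps of constant rank, then $\Psi'(0)$ maps $\ker\Psi(0)$ into $\operatorname{im}\Psi(0)$. To see this, extend a kernel vector to a smooth $v(\theta)\in\ker\Psi(\theta)$ and differentiate $\Psi v=0$.

Hold $\xi_1^*$ fixed and move $\xi_2$ along any curve in $M_2^t$ through $\xi_2^*$. Apply the fact to $\psi_1$ on the fixed space $\mathcal T_1^t$. The vector $(a_1,\rho_1)$ lies in the kernel, and its image has derivative $-a_1\dot z$. By (3), $\dot z$ ranges over $K^{-1}P_2^t$. This and the symmetric argument give

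$$
a_1K^{-1}P_2^t\subseteq P_1^t,\qquad a_2K^{-1}P_1^t\subseteq P_2^t \tag{4}
$$

for $t<\tau$. For $t=\tau$, the inclusions are trivial.

Hence $S$ preserves every $P_1^t$. It also maps $\mathbb R^N$ into $P_1^0$. Each nonzero eigenvalue of $S$ therefore occurs on some quotient $P_1^t/P_1^{t+1}$.

**Messages.** If move $t+1$ is a message of party 2, this quotient is trivial. If it is a message of party 1, then $P_2^t=P_2^{t+1}$, and (4) gives

$$
SP_1^t\subseteq a_1K^{-1}P_2^t=a_1K^{-1}P_2^{t+1}\subseteq P_1^{t+1}.
$$

So $S$ is zero on the quotient.

**Queries.** If move $t+1$ is a query, let $J_g=(\psi_g,\chi_g)(\mathcal T_g^t)$. The vector $(a_g,\rho_g)$ lies in the kernel of the joint map. Applying the invariance argument to that map gives

$$
(a_1K^{-1}\oplus\tilde a_1\widetilde K^{-1})J_2\subseteq J_1,\qquad
(a_2K^{-1}\oplus\tilde a_2\widetilde K^{-1})J_1\subseteq J_2 .
$$

Thus $S\oplus\widetilde S$ preserves $J_1$, and $\widetilde S$ preserves $Y=\chi_1(\mathcal T_1^t)$.

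Since $\mathcal T_1^{t+1}=\mathcal T_1^t\cap\ker\chi_1$, the rule $\chi_1(v)\mapsto\psi_1(v)+P_1^{t+1}$, for $v\in\mathcal T_1^t$, defines a linear surjection $Y\to P_1^t/P_1^{t+1}$. It intertwines $\widetilde S$ with $S$. Every eigenvalue of $S$ on this quotient is therefore an eigenvalue of $\widetilde S$. This proves (2). ∎

Without queries, the proof shows that $S$ is nilpotent. The form $\operatorname{tr}S$, which is minus the mixed Hessian of $\log|\det K|$, then vanishes on $L_1\times L_2$ and has rank at most $k$.

### A.2 Large degeneracy gives a Hessian of large rank

A symmetric matrix *fits* a graph if its off-diagonal support lies in the edge set. Its diagonal is unrestricted. For invertible $F$, define the bilinear form

$$
\beta_F(a_1,a_2)=\operatorname{tr}(a_1F^{-1}a_2F^{-1})\qquad\text{on }\mathcal E_1\times\mathcal E_2,
$$

where $a_1$ and $a_2$ are restricted to the index set of $F$.

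**Lemma 6.** *Let $G'$ have degeneracy $\eta\ge1600$, and put $\kappa=\lfloor\eta/800\rfloor$. There are vertex-disjoint nonempty subgraphs $(V_1,E_1)$ and $(V_2,E_2)$ without isolated vertices, and an invertible real matrix $F$ that fits $G'$ and has no zero on its diagonal, such that $\operatorname{rank}\beta_F\ge\kappa\nu/10$.*

*Proof.* We twice use Chebyshev's inequality in the following form: a binomial variable with mean $M$ is below $M/2$ with probability at most $4/M$.

**Step 1: disjoint paths with two edges.** This step is the expansion lemma of Thomassé (2010), applied to a random bipartition. Take a subgraph of minimum degree $\eta$. Put each of its vertices into $C_0$ independently with probability $1/5$. Let $R_0$ consist of its other vertices that have at least $\eta/10$ neighbors in $C_0$. A vertex belongs to $R_0$ with probability at least $\frac45(1-20/\eta)>\frac25$. So some outcome has $|R_0|>2|C_0|$.

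Write $\mathcal N$ for neighborhoods in the bipartite graph between $R_0$ and $C_0$. Choose a minimal nonempty $R\subseteq R_0$ with $|R|\ge2|\mathcal N(R)|$, and let $C=\mathcal N(R)$.

Every nonempty $Z\subseteq C$ has at least $2|Z|$ neighbors in $R$. Otherwise $R'=R\setminus\mathcal N(Z)$ would be a proper subset with

$$
|R'|>2(|C|-|Z|)\ge2|\mathcal N(R')|,
$$

contradicting minimality. By Hall's theorem, each $w\in C$ can be assigned two neighbors $u_w,v_w\in R$, with all assigned vertices distinct.

**Step 2: the two parties.** Put $\ell=\eta/100$. Color $C$ independently and uniformly with the colors $1,2,3$, and let $C_g$ be the color classes. Call $w$ *good* if $w\in C_3$, the vertex $u_w$ has at least $\ell$ neighbors in $C_1$, and $v_w$ has at least $\ell$ neighbors in $C_2$.

Given $w\in C_3$, both counts have mean at least $(\eta/10-1)/3\ge\eta/50$. So $w$ is good with probability at least $\frac13(1-400/\eta)\ge\frac14$. Fix a coloring with $p\ge|C|/4$ good vertices. Then $|C_1|+|C_2|\le3p$.

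Write the resulting disjoint paths as $u_i\,o_i\,v_i$ for $i\in[p]=\{1,\dots,p\}$, and call them *links*. Let $N_i^1$ be the set of neighbors of $u_i$ in $C_1$, and $N_i^2$ the set of neighbors of $v_i$ in $C_2$. Set

$$
E_1=\{u_iw: i\in[p],\ w\in N_i^1\},\qquad E_2=\{v_iw: i\in[p],\ w\in N_i^2\}.
$$

Let $V_g$ be the set of endpoints of $E_g$. Then $\nu\le5p$.

For $I\subseteq[p]$, let $\Gamma_I$ consist of the vertices $C_1\cup C_2$, the links indexed by $I$, and the edges of $E_1\cup E_2$ at these links. Put $C(I)=\bigcup_{i\in I}(N_i^1\cup N_i^2)$.

**Step 3: a well-connected link.** We claim that if $|I|\ge p/2$, then for some $i\in I$ there are $\kappa$ vertex-disjoint paths from $N_i^1$ to $N_i^2$ in $\Gamma_{I\setminus\{i\}}$. The argument follows the method of Mader (1972).

Choose a minimal nonempty $J\subseteq I$ with

$$
|C(J)|\le6|J|+\ell. \tag{5}
$$

One exists because $|C(I)|\le3p\le6|I|$. Take any $i\in J$, and suppose that the paths do not exist in $\Gamma_{J\setminus\{i\}}$. By Menger's theorem, a set $Z$ of fewer than $\kappa$ vertices separates $N_i^1$ from $N_i^2$ in that graph. Its remaining vertices split into sets $Y_1$ and $Y_2$ with no edge between them and with $N_i^g\setminus Z\subseteq Y_g$.

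Let $J_g\subseteq J\setminus\{i\}$ index the links contained in $Y_g$, and let $n_g=|Y_g\cap C(J)|$. Fewer than $\kappa$ links meet $Z$, so $|J_1|+|J_2|\ge|J|-\kappa$. Furthermore,

$$
n_g+\kappa>6|J_g|+\ell\qquad(g=1,2).
$$

For nonempty $J_g$, this follows from the minimality of $J$ and the inclusion $C(J_g)\subseteq(Y_g\cap C(J))\cup Z$. For empty $J_g$, it follows from $|N_i^g|\ge\ell$. Adding the two inequalities and using $8\kappa\le\ell$ gives

$$
|C(J)|\ge n_1+n_2>6|J|+2\ell-8\kappa\ge6|J|+\ell .
$$

This contradicts (5) and proves the claim.

**Step 4: adding up ranks.** Let $\varrho(I)$ be the largest rank of $\beta_F$, restricted to the edges of $\Gamma_I$, over invertible $F$ fitting $\Gamma_I$. In the basis given by the edges, the entry for $u_jw\in E_1$ and $v_{j'}w'\in E_2$ is

$$
2\left(F^{-1}_{u_jv_{j'}}F^{-1}_{ww'}+F^{-1}_{u_jw'}F^{-1}_{wv_{j'}}\right). \tag{6}
$$

Let $I$ and $i$ be as in Step 3. Some matrix $F'$ fitting $\Gamma_{I\setminus\{i\}}$ satisfies

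$$
\operatorname{rank}\,(F')^{-1}[N_i^1,N_i^2]\ge\kappa. \tag{7}
$$

This is the easy direction of the path criterion for such ranks (see Sullivant et al., 2010). Put $3$ on the diagonal, $1$ on the edges of the $\kappa$ paths, and $0$ elsewhere. The inverse has a nonzero entry between the two ends of each path and zeros between different paths.

Both (7) and attaining $\varrho(I\setminus\{i\})$ are guaranteed by the nonvanishing of a nonzero rational function of $F'$. So one $F'$ does both. Take its direct sum with a $3\times3$ block on link $i$ that has $3$ on the diagonal and $1$ on the two edges.

By (6), the resulting form is block diagonal. One block has rank $\varrho(I\setminus\{i\})$. The other is a nonzero multiple of the matrix in (7). Hence

$$
\varrho(I)\ge\varrho(I\setminus\{i\})+\kappa .
$$

Starting from $I=[p]$, we can apply this at least $p/2$ times. So $\varrho([p])\ge\kappa p/2\ge\kappa\nu/10$. Finally, extend a maximizing $F$ by the identity to all of $G'$, and perturb its diagonal slightly to remove any zeros. ∎

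### A.3 Special points are rare

Apply Lemma 6 to $G'=G-B$ for a basis $B$. Let $A$ range over the matrices allowed by the pattern. Let $H$ range over the symmetric matrices with arbitrary diagonal and the allowed off-diagonal support.

**Lemma 7.** *If $k<\operatorname{rank}\beta_F$, there is a nonzero polynomial $q(H,A)$ that vanishes at every $k$-special pair.*

*Proof.* We work over $\mathbb C$, on the Zariski-open set $\Omega$ where $K$ and $\widetilde K$ are invertible, and we allow complex subspaces $L_g$. If $\phi$ is the characteristic polynomial of $\widetilde S$, condition (2) says that

$$
(S\,\phi(S))^N=0\qquad\text{on }L_1\times L_2 .
$$

This is a polynomial identity in $a_1$ and $a_2$, so real special pairs remain special over $\mathbb C$.

For fixed dimensions of $L_1$ and $L_2$, the identity defines a closed subset of the product of $\Omega$ with two Grassmannians. Projection along a projective variety is a closed map (Shafarevich, 2013, Chapter 1, §5). The special pairs therefore form a Zariski-closed subset of $\Omega$. It suffices to find one pair that is not special, and this pair need not come from a convex problem.

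Match each constraint $i$ to a variable $j(i)\in B$. For $\varepsilon>0$, choose the entries as follows.

- For variables $u,v\notin B$, set $H_{uv}=\varepsilon F_{uv}$ and $A_{iv}=-\varepsilon F_{iv}$.
- Set $A_{i,j(i)}=1$ and $H_{j(i),j(i)}=-1/(\varepsilon F_{ii})$.
- Set all other entries to zero.

Eliminating the variables in $B$ from $K$ leaves the Schur complement $\varepsilon F$. Thus $K$ is invertible and $\operatorname{tr}S=\varepsilon^{-2}\beta_F(a_1,a_2)$. As $\varepsilon\to0$, the matrix $A$ tends to a matrix of rank $m$. So $\|\widetilde K^{-1}\|\le M$ for some constant $M$ and all small $\varepsilon$.

Suppose that this pair is $k$-special. For $a_g\in L_g$ of unit Frobenius norm, (2) gives

$$
|\operatorname{tr}S|\le N\|\widetilde S\|\le NM^2 .
$$

The restriction of $\beta_F$ to $L_1\times L_2$ thus has norm at most $\varepsilon^2NM^2$. Extended by zero on the orthogonal complements, it differs from $\beta_F$ by a form of rank at most $k$. By the Eckart–Young theorem, its norm is at least the $(k+1)$-st singular value of $\beta_F$. That value is positive and independent of $\varepsilon$, a contradiction for small $\varepsilon$. ∎

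### A.4 MPNNs need many steps to simulate IPMs

*Proof of Theorem 1.* We may assume $\delta^*\ge1600$. Choose a basis $B$ attaining $\delta^*$, and apply Lemma 6 to $G-B$. Put $k=\nu(2dT+3)$. Suppose that $k<\operatorname{rank}\beta_F$, and let $q$ be given by Lemma 7.

**Choosing the inputs.** The map from inputs to $(Q+D,A)$ is open. So $\mathcal U$ contains an input with $q\ne0$. Fix its iterate. After perturbing $b$ or $c$, we may also assume that

$$
(b-Ax)_1\ne0\quad\text{if }m\ge1,\qquad(\sigma\mu/x-Qx-c)_1\ne0\quad\text{if }m=0 .
$$

Let party $g$ vary the coefficients on $E_g$ and the entries of $b$ and $c$ on $V_g$. Fix everything else. Choose $U_1$ and $U_2$ so small that the inputs remain in $\mathcal U$ and that these nonvanishing conditions, including $q\neq0$, persist.

System (1) now has the form of Section A.1, with $z=(x^+,\lambda^+)$ and $\mathcal R_g=\mathbb R^{V_g}$. In particular, $\psi_1$ is onto.

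**Simulating the network.** The local data of a node in $V_g$ are an affine function of $\xi_g$. All other nodes have constant local data, so their embeddings are determined by the history. A step therefore takes $\nu d$ messages and at most $d$ queries. At total cost at most $2\nu dT$, the announcements determine the output, and hence $e=0.99\alpha(x^+-x)$.

**Recovering $z$.** By (1),

$$
0.99\alpha=\frac{(Ae)_1}{(b-Ax)_1}\quad\text{if }m\ge1,\qquad
0.99\alpha=\frac{(He)_1}{(\sigma\mu/x-Qx-c)_1}\quad\text{if }m=0 .
$$

Given $e$, this is a smooth function of one node's local data. One more message thus determines $\alpha$, and with it $x^+$.

Next, each variable node announces its entry of

$$
y=Hx^+-(\sigma\mu/x+s-c)=A^\top\lambda^+ .
$$

Only nodes in $V_1\cup V_2$ need a message, so this costs at most $\nu$. One query then gives $\widetilde K^{-1}(y,0)=(0,-\lambda^+)$.

We have obtained a protocol of cost at most $k$ that determines $z$. Lemma 5 gives a $k$-special pair at which $q\ne0$, contradicting Lemma 7. Therefore

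$$
\nu(2dT+3)\ge\operatorname{rank}\beta_F\ge\frac{\nu}{10}\left\lfloor\frac{\delta^*}{800}\right\rfloor ,
$$

which implies the stated bound. ∎

### A.5 MPNNs need many steps to predict the displacement

*Proof of Theorem 2.* Since $x^*>0$, the optimality conditions read

$$
K\begin{bmatrix}x^*-x^0\\ \lambda^*\end{bmatrix}=\begin{bmatrix}-Qx^0-c\\0\end{bmatrix},\qquad H=Q .
$$

Choose $B$, $V_g$, $E_g$, $k$ and $q$ as in the preceding proof, again supposing that $k<\operatorname{rank}\beta_F$. The diagonal of $Q$ is free, so $\mathcal U$ contains an input at which $q\ne0$ and the columns of $A$ indexed by $B$ are independent.

No coordinate outside $B$ then vanishes identically on $\ker A$. As $c$ varies, $x^*-x^0$ ranges over an open subset of $\ker A$. After perturbing $c$, we may thus assume that $z_v=x_v^*-x_v^0\ne0$ for every variable $v\notin B$.

Fix $x^0$. Let party $g$ vary the coefficients on $E_g$ and the entries of $-Qx^0-c$ at the variables in $V_g$, within neighborhoods small enough to preserve all these conditions. Thus $\mathcal R_g$ is spanned by the variable coordinates in $V_g$. Local data, including $c_v$ and $b_i=(Ax^0)_i$, are again affine in the owner's input and constant outside $V_1\cup V_2$.

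We check that $\psi_1$ is onto. Its image contains $\mathcal R_1$. Each constraint $i\in V_1$ lies on an edge $iv\in E_1$ with $v\notin B$. The corresponding direction contributes $-(z_v\mathbf e_i+z_i\mathbf e_v)$ to the image, where $\mathbf e_i$ and $\mathbf e_v$ are coordinate vectors. Since $z_v\ne0$, the image also contains $\mathbf e_i$.

Simulating the network determines $x^*$ at cost at most $2\nu dT$. Announcing $Qx^*+c=A^\top\lambda^*$ and making one query determines $\lambda^*$ at further cost at most $2\nu$. Lemmas 5 and 7 give the same contradiction as before. ∎

### A.6 The bounds are tight

*Proof of Proposition 3.* Repeatedly delete a node of degree at most $\delta$ from $G$, and assign its remaining edges to it. Each node is now responsible for at most $\delta$ off-diagonal coefficients. It is also responsible for at most four other numbers: $Q_{vv},c_v,x_v,s_v$ for a variable, and $b_i,\lambda_i$ for a constraint.

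The nodes write these numbers into their embeddings, $d$ at a time, and the global node stores them. In two further steps, the global node computes the answer and each variable node reads its coordinate. ∎

*Proof of Corollary 4.* By Theorems 1 and 2 and Proposition 3, it suffices to show that $\delta^*\ge(\delta-1)/8$.

In case (a), take one slack variable per constraint as the basis. These nodes have degree one, so $\delta\le\max\{\delta^*,1\}$.

In case (b), Hall's theorem assigns two adjacent variables to each constraint, all distinct. Form a basis by choosing one variable from each pair, independently and uniformly. Consider a subgraph of minimum degree $\delta$ on $h$ nodes. At most $h/2$ of its edges join the two variables of a pair. Every other edge survives the deletion of the basis with probability at least $1/4$. So some basis leaves at least $(\delta-1)h/8$ edges on at most $h$ nodes. A graph of degeneracy at most $\delta^*$ on at most $h$ nodes has at most $\delta^*h$ edges, which gives the claim. ∎
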